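# How Much History Must a Newcomer to a Common Knowledge Oracle Check?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oracles of Williams and Peterson, lying reporters are punished by later users, so each new user has to verify every past fork by hand. We ask how many of these checks are needed. Let $K$ be the ratio of the gain from one false answer to the fee for one query, and suppose that this gain is at most the present value of all fees. We assume that at least one token always reports truthfully, and we price an attack by the value its tokens lose relative to truthful ones. Users follow the protocol, do not rely on one another, and announce in advance how reports will be counted. With public randomness, the number of checks per user needed to rule out profitable attacks on token sets of every size lies between $\sqrt{K+1}-1$ and $\sqrt K+O(K^{3/8})$, however long the history. A deterministic oracle uses $2\sqrt{2K}+O(\log K)$ checks. One check suffices against attacks that cause at most one false answer. In contrast, at least $K/2$ checks are needed if they are chosen without looking at the reports, and at least $K$ are needed against a cartel that owns every token.

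## I. Introduction

### A. Background

A smart contract cannot tell whether a vote about the outside world came out right. Williams and Peterson [1], in a design related to Augur [2], leave that judgment to the oracle's future customers. Each querier pays a fee to the tokens that have always reported truthfully and follows the plurality of those tokens. A token that lies forfeits its future fees.

This design uses up human attention, a cost discussed informally by Buterin [3]. To find the reporting pool, a new querier must look up what really happened in every earlier fork. Williams and Peterson identify this as the obstacle to scaling their basic oracle $\mathcal A_0$. Their oracles $\mathcal A_1$ and $\mathcal A_2$ avoid forks in equilibrium, but each fork that does occur must still be verified by every later user.

For the task of finding the pool, no shortcut exists. If a different lone token dissented in each of $n$ forks, any one of them might be the only truthful token, and ruling this out takes $n$ checks. However, the pool matters only because it makes lying expensive. We therefore ask: *how many past outcomes must a newcomer check for lying to remain unprofitable?*

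We know of no earlier treatment of this question. Recent results on bribery resistance [4–6] assume an adjudicator that can rule on an alert or an appeal. Reputation models with limited records [7] fix a window of recent history instead of letting the customer choose what to inspect. In label-efficient prediction with a perfect expert [8], a single learner keeps the labels it has bought and does not have to pay the experts.

### B. Our Approach

We give each querier a budget of $q$ checks, and we let her use the results to decide whom to pay and how to count the next vote. Let $I$ be the gain from a false answer, let $\phi$ be the fee, and put $K=I/\phi$. As in [1], the cost of an attack is the value that its tokens lose relative to truthful tokens. Except in Section XI, we assume that at least one token stays truthful. All upper bounds on checks in that setting assume that $I$ is at most the present value of the fees, which is the range that $\mathcal A_0$ secures.

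We construct three oracles. The first, $\mathcal B_0$, makes one check and deters attacks that cause a single false answer. The second, $\mathcal B_1$, is deterministic and deters all attacks with $O(\sqrt K)$ checks. The third, $\mathcal B_2$, uses public randomness and $(1+o(1))\sqrt K$ checks. For large token sets, this is optimal, including the leading constant, among oracles that announce their counting rule before the vote. The usual economies, a window of recent rounds or random spot checks, require at least $K/2$ checks.

The square root has a simple explanation. With $q$ checks, a querier can watch $q$ groups of dissenters, each holding about $1/q$ of the tokens. A vindicated group earns $q$ times its usual income, and it can be watched for about $q$ rounds before its place is needed. Each lie can thus be made to cost about $q^2$ fees.

Several ingredients are borrowed. The oracle $\mathcal A_0$ is the halving algorithm [9] with payments. Checking one disagreement between two parties comes from refereed delegation [10]. Raising the price of a bribe by concentrating a reward on a few honest parties appears in [4, 5], where the price is quadratic in the number of nodes. Our threshold for remembering a dispute resembles the fork threshold of [1, 2]. The eviction rule of $\mathcal B_2$ adapts the Harmonic caching algorithm [11], using systematic sampling [12].

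## II. Definitions

Let $T$ be a set of $N$ tokens. The *mass* of $S\subseteq T$ is $\mu(S)=|S|/N$. In each round $t=1,2,\dots$ there is one query, with true outcome $y_t$ in a finite outcome space. Every token reports an outcome, and an abstention is recorded as `Invalid`. Let $Y_t$ be the set of tokens that report $y_t$. Payments in round $t$ are discounted by $\delta^t$, where $0<\delta<1$, and we write $V=\delta/(1-\delta)$.

**Definition** (*Plurality*). The *plurality* of $S$ in round $t$ is the most common report in $S$, with ties broken in a fixed order. If it is false, then
$$|S\cap Y_t|\le |S\setminus Y_t|. \tag{1}$$

**Definition** (*$q$-check oracle*). The *record* consists of all past reports and any public coins tossed so far. In a *$q$-check oracle*, the querier of round $t$ reads the record, may toss private coins, and adaptively *checks* at most $q$ rounds $s<t$, learning $y_s$ for each. Before the reports of round $t$ are made, she announces:

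- a function $h_t:T\to[0,\infty)$ with average $1$, under which token $\tau$ is paid $\phi h_t(\tau)/N$;
- a rule that turns the reports of round $t$ into the oracle's answer.

To *pay a set* $S$ is to put $h_t=1/\mu(S)$ on $S$ and $h_t=0$ elsewhere.

**Definition** (*Attack*). An *attack* consists of a nonempty set $H$ of tokens that always report truthfully, and a strategy that chooses the true outcomes and all other reports. The strategy may depend on the past and on the current announcement, but it cannot foresee coins. Letting it choose the outcomes makes our guarantees hold for every sequence of events.

**Definition** (*Cost and gain*). The value of a token is $p(\tau)=\frac{\phi}{N}\mathbb E\sum_t\delta^t h_t(\tau)$. Let $p_H$ and $\bar h_t$ be the averages of $p$ and $h_t$ over $H$. Let $L_t$ be $1$ if the answer in round $t$ is false and $0$ otherwise. Then
$$\mathrm{Cost}=\sum_{\tau\notin H}\bigl(p_H-p(\tau)\bigr)=\phi\,\mathbb E\sum_t\delta^t(\bar h_t-1),\qquad \mathrm{Gain}=I\,\mathbb E\sum_t\delta^tL_t. \tag{2}$$
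The two expressions for the cost agree because both equal $Np_H-\phi V$.

This is the accounting behind the economic soundness condition of [1], with post-fork prices equal to discounted fees. It is also the total bribe needed when each holder is too small to affect the attack and can hold out for the value of a truthful token, as in [13].

**Definition** (*Soundness*). An oracle is *$K$-sound* if $\mathrm{Cost}\ge\mathrm{Gain}$ for every attack when $I=K\phi$.

For example, let $C_t$ be the set of tokens that were truthful in all rounds before $t$. The oracle $\mathcal A_0$ pays $C_t$ and answers with its plurality. After $n$ false answers, (1) gives $\bar h_t\ge 2^n\ge 1+n$. Each false answer thus costs at least one fee in every later round, so $\mathcal A_0$ is $K$-sound for $K\le V$. A single lie by a bare majority shows that this range is exact up to a factor $1+O(1/N)$.

We will reuse this form of argument. By (2), to prove $K$-soundness it suffices to cover the false answers with disjoint nonnegative parts of $\bar h_t-1\ge0$, so that a false answer in round $u$ receives an expected discounted total of at least $K\delta^u$.

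## III. Assumptions

Agents are risk neutral, and $\phi$ and $I$ are the same in every round. Computation on the record is free, since a machine can do it. Only checks are scarce, and they always return the true outcome.

Queriers follow the protocol. They do not treat earlier queriers' announcements as evidence, because anyone, including an attacker, can pose as a querier. This is the position of the new user in [1].

Every token may keep reporting after it has lied. On histories in which no token has been truthful throughout, our constructions may be cut off at their check budget and completed arbitrarily.

## IV. An Oracle with a Single Check, $\mathcal B_0$

### A. Motivation

The cheapest lie in $\mathcal A_0$ doubles the income of a truthful token. A lottery can do the same without identifying the pool: draw two candidates, and use one check to choose between them.

### B. Construction

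Group the tokens into *classes* with identical reporting histories. Arrange the classes as arcs of a circle of length $1$, each as long as its mass. The querier proceeds as follows.

```
draw U uniformly from the circle
A <- class containing U
B <- class containing U + 1/2
if A = B: pay A
else:
    check a round in which A and B disagreed
    if A was right: pay A
    else: pay B
announce that the answer will be the plurality of T
```

## V. Analysis of $\mathcal B_0$

### A. The Cost of One Lie

**Theorem 1.** *If $K\le V$, then under $\mathcal B_0$ every attack that causes at most one false answer has $\mathrm{Cost}\ge\mathrm{Gain}$.*

*Proof.* The class $C_t\supseteq H$ is drawn with probability $\min\{1,2\mu(C_t)\}$, and it is paid whenever it is drawn. Given the past, the expectation of $\bar h_t$ is therefore at least $\min\{1/\mu(C_t),2\}\ge 1$. After a false answer in round $u$, (1) gives $\mu(C_t)\le\frac12$ for all $t>u$. That answer receives at least $\sum_{t>u}\delta^t=V\delta^u$. ∎

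### B. Weakness

Theorem 1 charges only for the first lie. An attacker who has paid for it may go on lying, and may hide the truthful tokens among decoys. The next section measures how effective this is.

## VI. Limits to Scaling

**Theorem 2.** *Let $N\ge q+2$, and put $c=N/\bigl((q+2)\lfloor N/(q+2)\rfloor\bigr)$. For any $\delta$, if a $q$-check oracle is $K$-sound, then*
$$K\le (q+2)\bigl(c(q+1)-1\bigr).$$
*In particular, $K\le q(q+2)$ when $q+2$ divides $N$. If the announcement is instead hidden from the attacker, then $K\le 4q^2$, provided that $q\ge2$ and $2q$ divides $N$.*

Call an oracle *blind* if the set of rounds checked in round $t$ depends only on $t$ and on coins. Fixed windows and random spot checks are blind.

**Theorem 3.** *If $N$ is even and a blind $q$-check oracle is $K$-sound, then $K\le2(\delta+\dots+\delta^q)\le 2q$.*

Both proofs are in the appendix. The attacks work even when the true outcomes are independent fair bits.

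## VII. A Deterministic Oracle, $\mathcal B_1$

### A. Motivation

By Theorem 3, an efficient querier must let the reports guide her checks. Large disagreements can be remembered forever, because each one eliminates many tokens. Small disagreements need only be remembered briefly, because a small vindicated group is rewarded quickly.

### B. Construction

**Definition** (*Sieve*). A *sieve* with threshold $\theta$ is a sequence of sets $P_t$, beginning in some round with a set $S$. Let $w_t$ be the plurality of $P_t$, and let $D_t$ be the set of tokens in $P_t$ that do not report $w_t$. If $\mu(D_t)\ge\theta$, the round is *contested* and $P_{t+1}=P_t\cap Y_t$. Otherwise it is *quiet* and $P_{t+1}=P_t$.

A querier can replay a sieve from the record by checking only its contested rounds.

Fix an integer $a\ge2$ and put $\ell=2+\log_2a$. The *outer sieve* begins in round $1$ with $S=T$ and has threshold $1/a$. Let $F_t$ be the number of its contested rounds $s<t$ with $w_s\neq y_s$.

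**Lemma 1.** *In a sieve with $H\subseteq S$, every $P_t$ contains $H$, and fewer than $\mu(S)/\theta$ rounds are contested. If $w_t$ is false then $H\subseteq D_t$, and otherwise $H\cap D_t=\emptyset$. For the outer sieve,*
$$1+F_t\le\min\{1/\mu(P_t),\ \ell\}.$$

*Proof.* Truthful tokens are never removed, and they lie in $D_t$ exactly when $w_t\ne y_t$. A contested round keeps at most as many tokens as reported $w_t$, so it removes mass at least $\mu(D_t)\ge\theta$. This bounds the number of contested rounds. By (1), $1/\mu(P_t)\ge2^{F_t}\ge1+F_t$. Finally, if $F_t\geq 1$, then at the start of the last round counted by $F_t$ the sieve had mass at least $1/a$ and at most $2^{1-F_t}$. Hence $F_t\le1+\log_2a$. ∎

From now on, $P_t$, $w_t$ and $D_t$ refer to the outer sieve. Divide time into *epochs* of $k$ rounds, so that epoch $e$ ends with round $ek$.

**Definition** (*Recovery*). An oracle may designate certain false answers as *exposures*, each with an *exposed set* that contains $H$ and has mass less than some $\theta$. At the first exposure of an epoch, let $Z$ be the exposed set. In each remaining round $t$ of that epoch, the oracle answers with the plurality of $Z$, overriding its usual rule, and then replaces $Z$ by $Z\cap Y_t$.

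Let $Z_e$ be the final set in epoch $e$. The first exposure and all later false answers in the epoch are its *recovery errors*. If there are $\lambda_e\ge1$ of them, then (1) gives
$$1/\mu(Z_e)\ge 2^{\lambda_e-1}/\theta\ge\lambda_e/\theta. \tag{3}$$

In $\mathcal B_1$, an exposure is a quiet round with $w_t\ne y_t$. Its exposed set is $D_t$, and $\theta=1/a$. The querier of round $t$ in epoch $e+1$ proceeds as follows, with epoch $0$ taken to be empty.

```
replay the outer sieve
check all past rounds of epochs e and e+1
if epoch e had an exposure: pay Z_e
else: pay P_t
if epoch e+1 has had an exposure:
    announce that the answer will be the plurality of Z
else:
    announce that the answer will be the plurality of P_t
```

## VIII. Analysis of $\mathcal B_1$

### A. Soundness

**Theorem 4.** *The oracle $\mathcal B_1$ makes at most $a+2k-2$ checks. It is $K$-sound whenever $K\le V$ and $k(a-\ell)\ge K\exp(2k/K)$. In particular, $2\sqrt{2K}+O(\log K)$ checks suffice for $2\le K\le V$.*

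*Proof.* The sieve takes at most $a-1$ checks, and the two epochs take at most $2k-1$.

Let $t$ lie in epoch $e+1$, and put $\lambda_e=0$ if epoch $e$ had no exposure. We claim that
$$\bar h_t-1\ge F_t+\lambda_e(a-\ell).$$
If $\lambda_e=0$, this is Lemma 1. Otherwise (3) gives $\bar h_t\ge\lambda_ea\ge\ell+\lambda_e(a-\ell)$, and $\ell\ge1+F_t$.

Consider a false answer in round $u$. If it is not a recovery error, then round $u$ is contested and is counted by $F_t$ for all $t>u$. It receives $V\delta^u\ge K\delta^u$. If it is a recovery error, it receives $a-\ell$ in each round of the next epoch, which is worth at least $\delta^{u+2k}k(a-\ell)$. This is at least $K\delta^u$, because $K\le V$ implies $\delta\ge K/(K+1)\ge\exp(-1/K)$.

For the last assertion, take $k=\lceil\sqrt{K/2}\,\rceil$ and $a=\sqrt{2K}+O(\log K)$. ∎

**Example 1:** The second example in [1] has weekly queries, a yield of 25% and a fee of 1%, so $V=208$ and $K=100$. Taking $a=23$ and $k=7$ gives a sound oracle with 35 checks. For large $N$, every sound oracle needs at least 10.

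**Example 2:** For $K=10{,}000\le V$, taking $a=155$ and $k=70$ gives 293 checks. For large even $N$, every sound oracle needs at least 100, and every sound blind oracle needs at least 5,000.

### B. Weakness

The oracle $\mathcal B_1$ misses the lower bound by a factor approaching $2\sqrt2$. It spends some checks on making the reward large and others on making it last. To close the gap, the same checks must do both jobs.

## IX. An Oracle with a Watch List, $\mathcal B_2$

### A. Motivation

A vindicated group of mass $x$ earns $1/x$ times its usual income, so it should be watched for about $Kx$ rounds. We arrange this by forgetting it at random, at a rate of about $1/(Kx)$ per round. For $m$ disjoint groups, these rates sum to at least $m^2/K$. At most one group arrives per round, so the number being watched should not grow much beyond $\sqrt K$.

Two difficulties remain. Dissenting groups can overlap, so forgetting one may enlarge another. An attacker can also corrupt the vote inside a vindicated group. The weights and the inner sieve below deal with these.

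### B. Construction

Put
$$\gamma=K^{-1/8},\qquad a=k=\lceil2K^{3/8}\rceil,\qquad \beta=1-2\gamma,\qquad K'=\frac K{1-4\gamma}.$$
We take $K$ large enough that
$$\gamma\le\tfrac18,\qquad \ell/a\le\gamma,\qquad 2a/K\le\gamma. \tag{4}$$

**Definition** (*Watch list*). Every quiet round $s$ of the outer sieve is added to the *watch list* when it ends. The *cell* of a listed round $s$ is $D_s$ minus the union of the sets $D_{s'}$ over the listed rounds $s'<s$.

The cells are disjoint, and each has mass less than $1/a$. While a round stays on the list, its cell can only grow.

**Definition** (*Prune*). After each epoch, give every listed round an interval of length
$$\nu=\frac a{a+K'x},$$
where $x$ is the mass of its cell. Lay these half-open intervals end to end. Toss a fresh public coin $U$, uniform in $[0,1)$, and remove the rounds whose intervals meet $U+\mathbb Z$.

Each listed round is removed with probability $\nu$. The history of the list and its cells is determined by the record and the outer sieve, so computing it takes no further checks.

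**Definition** (*Active round*). The *active round* is the earliest listed round $s$ with $w_s\ne y_s$, if there is one. Its *inner sieve* $(Q_t)$ begins in round $s+1$ with the set $D_s$ and has threshold $1/a^2$. We write $G_t$ for the intersection of $Q_t$ with the cell of $s$ during round $t$.

By Lemma 1, the cell and the inner sieve of the active round both contain $H$. New rounds join at the end of the list, so an active round stays active until it is removed. In particular, at most one round is active during an epoch.

**The answer.** The usual rule in round $t$ is the following.

1. If no round is active, answer $w_t$.
2. If a round is active and round $t$ is contested for its inner sieve, answer with the plurality of $G_t$.
3. If a round is active and round $t$ is quiet for its inner sieve, answer with the plurality of $Q_t$.

Once the sets are announced, a contract can tell from the reports which case applies. The exposures of $\mathcal B_2$ are the false answers in case 3. The exposed set consists of the dissenters in $Q_t$, and recovery proceeds with $\theta=1/a^2$.

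**The payment.** Payments in epoch $e+1$ depend on the state at the end of epoch $e$, before pruning. If no round is active then, the querier of round $t$ pays $P_t$.

Otherwise, let $s$ be the active round, let $X$ be its cell, and put $x_e=\mu(X)$ and $G=X\cap Q_{ea+1}$. Call a round $u$ with $s<u\le ea$ an *upset* if it is contested for the inner sieve of $s$ and the plurality of $G_u$ is false. Give each $\tau\in G$ the weight
$$b(\tau)=1+\#\{\text{upsets }u:\tau\in G_u\},$$
and give all other tokens weight $0$. The querier of round $t$ pays
$$h_t(\tau)\ \ge\ \ell\cdot\mathbf 1[\tau\in X]+\frac{\beta\,b(\tau)}{x_e}+\frac{\gamma\cdot\mathbf 1[\tau\in Z_e]}{\mu(Z_e)}. \tag{5}$$
The last term is omitted if epoch $e$ had no exposure. Whatever remains of the fee is spread evenly over $T$.

## X. Analysis of $\mathcal B_2$

### A. Soundness

**Theorem 5.** *Suppose that $K\le V$ and that (4) holds. Then the payments (5) fit within the fee, $\mathcal B_2$ makes at most $\sqrt{K'}+6a=\sqrt K+O(K^{3/8})$ checks per querier, and $\mathcal B_2$ is $K$-sound.*

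The proof is in the appendix. Together with Theorem 2, and Theorem 4 for bounded $K$, it answers our question.

**Corollary.** *Let $2\le K\le V$. Let $q^*$ be the least $q$ such that, for every $N$, there is a $K$-sound $q$-check oracle with public coins. Then*
$$\sqrt{K+1}-1\ \le\ q^*\ \le\ \sqrt K+O(K^{3/8}),$$
*where the implied constant is absolute.*

### B. Incentive Compatibility

**Theorem 6.** *Consider $\mathcal B_1$ or $\mathcal B_2$ under the hypotheses of Theorem 4 or 5. Suppose that a coalition owns mass $\alpha<1$ and that all other tokens report truthfully. If $\alpha<\frac12$, or if the coalition gains at most $(1-\alpha)I$ per false answer, then truthful reporting is a best response for it.*

*Proof.* When everyone is truthful, both oracles pay $T$. Consider a deviation, and let $H$ be the complement of the coalition. By (2), $H$ receives $|H|p_H=(1-\alpha)(\phi V+\mathrm{Cost})$. The coalition therefore loses $(1-\alpha)\mathrm{Cost}\ge(1-\alpha)\mathrm{Gain}\ge0$ in fees. Moreover, every answer is the plurality of a set containing $H$, so no answer is false when $\alpha<\frac12$. ∎

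### C. Weaknesses

The lower-order term of $\mathcal B_2$ is large, and $\mathcal B_1$ is the better choice at moderate values of $K$. Both oracles, like $\mathcal A_0$, collect reports in every round. We cap the querier's effort, but we do not give her a strict incentive to exert it. For deterministic oracles, and for oracles with hidden announcements, we have determined the number of checks only up to a constant factor.

## XI. Checks in the Cooperative Model

The factor $1-\alpha$ in Theorem 6 arises because fees withheld from liars go to other tokens. The same is true in $\mathcal A_0$. A cartel that owns every token is unaffected by such transfers, and it can lie without leaving any dissent in the record.

To study this case, we let a querier withhold part of her fee, or leave without paying or receiving an answer. Reports are still filed in every round, and her choice does not enter the record. Call an oracle *cartel-proof* if two conditions hold:

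- When all reports are truthful, every querier pays in full and receives the true answer.
- For every sequence of outcomes, truthful reporting maximizes the cartel's expected discounted income, which consists of the fees and $I$ per false answer.

**Theorem 7.** *A cartel-proof $q$-check oracle exists if and only if $K\le\delta+\dots+\delta^q$. In particular, it requires $q\ge K$.*

The proof is in the appendix. The saving from order $K$ to order $\sqrt K$ thus depends on the presence of a truthful token, whose dissent shows the newcomer where to look.

## XII. Conclusion

A newcomer does not need to identify the reporting pool in order to enforce truthful reporting. If one token remains truthful and attacks are priced against truthful tokens, then about $\sqrt{I/\phi}$ checks, with public coins, preserve the soundness of $\mathcal A_0$ over a history of any length. For large token sets, no oracle that announces its rule in advance can do asymptotically better. In the same setting, one check deters a single lie. Deterring a cartel of all holders takes at least $I/\phi$ checks.

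## Appendix: Calculations

### Proof of Theorem 2

Put $m=q+2$. Split $T$ into blocks $T_1,\dots,T_m$ of at least $\lfloor N/m\rfloor$ tokens each, so that $1/\mu(T_j)\le cm$. Draw $J$ uniformly from $\{1,\dots,m\}$ and let $H=T_J$. The outcomes are independent fair bits.

In round $s$, the attacker selects a block $i_s$. It sets $z_s=y_s$ if $i_s\ne J$, and $z_s=1-y_s$ if $i_s=J$. Block $i_s$ reports $1-z_s$ and all other blocks report $z_s$. Block $J$ is then always truthful.

Fix a round $t$. Let $R$ consist of the pairs $(i_s,z_s)$ for $s<t$ and the public coins so far. Assume inductively that $J$ is independent of $R$.

**Untested blocks.** Fix $R$ and the querier's private coins $\sigma$. Run her procedure, answering each check of a round $s$ with $z_s$. Call block $i_s$ *tested* if round $s$ is checked in this run. At most $q$ blocks are tested. If $J$ is untested, this is her actual run. All untested values of $J$ therefore lead to the same announcement.

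**Cost.** For each $j$, consider the fraction of the fee paid to $T_j$ when $J=j$. It is at most $1$ for each tested $j$. Over the untested $j$ these fractions sum to at most $1$, since they come from a single announcement. Hence
$$\mathbb E\,\bar h_t\le\frac1m\cdot cm\cdot(q+1)=c(q+1).$$

**The choice of $i_t$.** Let $i(R,\sigma)$ and $i'(R,\sigma)$ be the first two untested blocks. The attacker sees the announcement $A$, though not $\sigma$. It samples $\sigma'$ from the conditional law of $\sigma$ given $(R,J,A)$, and sets $i_t=i(R,\sigma')$.

The tuples $(R,J,A,\sigma')$ and $(R,J,A,\sigma)$ have the same law. So $\sigma'$ is independent of $(R,J)$, and $A$ is almost surely the announcement produced from $(R,J,\sigma')$. Since $y_t$ is a fresh fair bit, so is $z_t$. Thus $J$ is independent of $(R,\sigma',z_t)$, which continues the induction.

**Gain.** Condition on $(R,\sigma',z_t)$. The cases $J=i(R,\sigma')$ and $J=i'(R,\sigma')$ each have probability $1/m$. They have the same announcement and the same reports, but opposite true outcomes. Hence $\mathbb EL_t\ge1/m$.

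Soundness holds for each value of $J$, and so on average. Summing over $t$ gives $K/m\le c(q+1)-1$.

**Hidden announcements.** Use $m=2q$ equal blocks and choose $i_t$ uniformly at random. As before, $J$ stays independent of $R$, and $\mathbb E\,\bar h_t\le q+1$. At least $q\ge2$ blocks are untested. So with probability at least $\frac12$, block $i_t$ is untested and there is another untested block. The same comparison then gives $\mathbb EL_t\ge1/(2m)=1/(4q)$, and hence $K\le4q^2$. ∎

### Proof of Theorem 3

Write $S_q=\delta+\dots+\delta^q$. We first show that some round receives little attention.

**Lemma 2.** *If $0\le\pi(t,u)\le1$ and $\sum_{u<t}\pi(t,u)\le q$ for every $t$, then*
$$\inf_u\sum_{t>u}\delta^{t-u}\pi(t,u)\le S_q.$$

*Proof.* Add up these sums for $u=1,\dots,n$. Each $t\le n+1$ contributes at most $S_q$, and each later $t$ contributes at most $\delta^{t-n-1}S_q$. The total is at most $(n+1+V)S_q$. Divide by $n$ and let $n\to\infty$. ∎

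Let $\pi(t,u)$ be the probability that querier $t$ checks round $u$. Since the oracle is blind, this does not depend on the attack. Split $T$ into two halves and choose one of them at random to be $H$. Let the outcomes be independent fair bits, and let the other half lie in round $u$ only.

The choice of $H$ is independent of the reports, the coins and the outcomes other than $y_u$, taken together. Hence $\mathbb EL_u\ge\frac12$. For the same reason, $\bar h_t$ has mean $1$ conditional on querier $t$ not checking round $u$. In all cases $\bar h_t\le2$. Soundness therefore requires $K/2\le\sum_{t>u}\delta^{t-u}\pi(t,u)$ for every $u$, and Lemma 2 completes the proof. ∎

### Proof of Theorem 5

**Step 1: The payments fit within the fee.** Use the notation of (5). For each upset $u$, the set $G_u\setminus Y_u$ lies in $X$, because cells only grow. It is removed from the inner sieve in round $u$. These sets are therefore disjoint from one another and from $G$. Also, $G\cap G_u\subseteq G_u\cap Y_u$. By (1),
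$$\sum_\tau b(\tau)\le|G|+\sum_{\text{upsets }u}|G_u\cap Y_u|\le|G|+\sum_{\text{upsets }u}|G_u\setminus Y_u|\le|X|.$$
The right side of (5) thus has average at most $\ell x_e+\beta+\gamma$. This is at most $1$, by (4) and $x_e<1/a$.

**Step 2: The list is short.** We show by induction that every epoch begins with fewer than $\sqrt{K'}+a$ listed rounds. The list starts empty. Suppose that it has $m$ rounds just before a pruning. If $m<\sqrt{K'}+a$, there is nothing to prove.

Otherwise $m(m-a)\ge K'$. The cells are disjoint, so their masses $\xi_1,\dots,\xi_m$ sum to at most $1$. By the Cauchy–Schwarz inequality, the intervals have total length
$$\sum_{i=1}^m\frac a{a+K'\xi_i}\ge\frac{am^2}{am+K'}\ge a.$$
They therefore contain at least $a$ points of $U+\mathbb Z$. Each has length at most $1$, so each contains at most one point. At least $a$ rounds are removed, and at most $a$ were added during the epoch.

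**Step 3: The number of checks.** A querier in epoch $e+1$ checks four groups of rounds.

1. She checks the contested rounds of the outer sieve, of which there are fewer than $a$. This determines the whole history of the list and its cells.
2. She checks the past rounds of epochs $e$ and $e+1$, of which there are fewer than $2a$.
3. She checks the rounds listed at the start of epoch $e$, of which there are fewer than $\sqrt{K'}+a$. She now knows the outcome of every round listed at any time in these two epochs, and hence which round was active at each such time.
4. She checks the contested rounds of the inner sieves of these active rounds. There are at most two such sieves. By Lemma 1, each has fewer than $(1/a)\cdot a^2=a$ contested rounds.

These checks determine the upsets, weights, exposures and recovery sets that she needs. Their total is less than $\sqrt{K'}+6a$.

**Step 4: Classifying the false answers.** A false answer that is not a recovery error is produced by case 1 or case 2 of the usual rule.

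- In case 1, in a contested round of the outer sieve, it is counted by $F_t$ from then on.
- In case 1, in a quiet round $s$, that round joins the list and becomes active. We *attach* the false answer to $s$.
- In case 2, it is an upset for the active round $s$, and $H\subseteq G_u$, where $u$ is the round of the answer. We attach it to $s$.

Suppose that a round is active at the end of epoch $e$, with $d_e$ false answers attached to it so far. At most one of them is of the second kind above, so $b(\tau)\ge d_e$ for every $\tau\in H$. By (3), (5) and Lemma 1, in each round $t$ of epoch $e+1$,
$$\bar h_t-1\ \ge\ F_t+d_e\,\frac{\beta}{x_e}+\lambda_e\,\gamma a^2. \tag{6}$$
If no round is active at the end of epoch $e$, then that epoch had no exposure, and Lemma 1 gives $\bar h_t-1\ge F_t$.

**Step 5: Each false answer is paid for.** Consider a false answer in round $u$ of epoch $e_0$. Put $\rho=\delta^a$, so that $\rho^{e_0-1}\ge\delta^u$. Since $K\le V$, we have $1-\delta\le1/K$. With (4), this gives
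$$1-\rho\le a/K,\qquad \rho^2\ge1-2a/K\ge1-\gamma.$$

If the answer is of the first kind in Step 4, it receives $V\delta^u\ge K\delta^u$ from the term $F_t$.

If it is a recovery error, it receives $\gamma a^2$ in each round of epoch $e_0+1$. This is worth at least $\rho^{e_0+1}\gamma a^3\ge\rho^2\cdot8K\delta^u\ge K\delta^u$.

Finally, suppose that it is attached to a round $s$. For $e\ge e_0$, let $\chi_e$ be the indicator that $s$ is listed at the end of epoch $e$, before pruning. Then $\chi_{e_0}=1$. When $\chi_e=1$, round $s$ is active, and (6) gives the answer $\beta/x_e$ in each round of epoch $e+1$.

In that case $s$ is removed with probability $\nu_e\le a/(K'x_e)$, and $x_e<1/a\le\gamma$. Therefore
$$K\bigl(1-\rho(1-\nu_e)\bigr)\le K(1-\rho)+K\nu_e\le\frac a{x_e}\bigl(x_e+1-4\gamma\bigr)\le\frac a{x_e}(1-3\gamma)\le\rho^2\,\frac{a\beta}{x_e}.$$
The discounted total that the answer receives is thus at least
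$$\sum_{e\ge e_0}\chi_e\,\rho^{e+1}\frac{a\beta}{x_e}\ \ge\ K\sum_{e\ge e_0}\Bigl(\rho^{e-1}\chi_e-\rho^{e}\chi_e(1-\nu_e)\Bigr).$$
Take expectations conditional on the history through round $u$. Each pruning coin is tossed after the last reports of its epoch, so $\mathbb E[\chi_e(1-\nu_e)]=\mathbb E\chi_{e+1}$, whatever the attacker does. The right side telescopes to $K\rho^{e_0-1}\ge K\delta^u$.

Summing over all false answers and using (2) gives $\mathrm{Cost}\ge\mathrm{Gain}$. ∎

### Proof of Theorem 7

Suppose that $K\le S_q$. Let each querier check the previous $q$ rounds and leave if the plurality of $T$ was false in any of them. Otherwise she pays $T$ and uses its plurality. A false answer in round $u$ earns $I\delta^u$ and drives away the next $q$ queriers, which costs $\phi S_q\delta^u$. Those queriers receive no answers, so the losses caused by different false answers do not overlap. The oracle is cartel-proof.

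Conversely, take a cartel-proof $q$-check oracle. Let $\pi(t,u)$ be the probability that querier $t$ checks round $u$ when all outcomes and all reports are $0$. Now change $y_u$ to $1$, and let the cartel still report $0$ in every round. The querier of round $u$ sees no difference, so she stays and receives the false answer $0$. A later querier behaves as before, and pays in full, unless she checks round $u$. She does so with probability $\pi(t,u)$. Since this deviation is not profitable, $K\le\sum_{t>u}\delta^{t-u}\pi(t,u)$ for every $u$. Lemma 2 gives $K\le S_q$. ∎
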